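# The Cost of Critical Pair Analysis for Left-Connected String Diagram Rewriting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsui et al. gave an algorithm that enumerates the critical pairs of a left-connected string diagram rewrite system, and an optimisation that keeps a subset sufficient for checking confluence. They left the complexity of both open. We consider connected left-hand sides with at most $n$ hyperedges, each with at most $d$ ports, for fixed $d\ge3$. In the worst case two rules have $n^{(d-2+o(1))n}$ critical pairs, and the optimised subset has $n^{(1-1/d+o(1))n}$ elements. We prove that the second bound is unavoidable in two senses. First, some PROPs with two relations need that many critical pairs in *every* convergent left-connected presentation, over any signature. Second, for weight-reducing systems over a suitable fixed signature, confluence is coNP-complete, and under the Strong Exponential Time Hypothesis *no algorithm* improves the constant $1-1/d$.

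## 1 Introduction

### 1.1 Confluence and Its Cost

A terminating rewrite system solves the word problem of its equational theory as soon as it is confluent. Critical pair analysis tests confluence by listing the overlaps of left-hand sides and normalising the two results of each overlap. For strings and terms the list is short, because an overlap is fixed by one position.

Two string diagrams, on the other hand, can overlap in many separate places at once. One may then ask how long the list can be, whether a better presentation of the same theory shortens it, and whether confluence can be decided without going through it.

### 1.2 Enumeration for String Diagrams

Bonchi et al. [2, 3] represent string diagrams as hypergraphs and establish critical pair analysis for *left-connected* systems. Matsui et al. [12] make the analysis algorithmic. Their Algo. 3 glues hyperedges of two left-hand sides and then glues inputs to outputs. Their Algo. 4 omits the second stage, and we call its outputs *basic* critical pairs.

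Algo. 4 tries every label-preserving independent edge set between the two sets of hyperedges. There are at least $n!$ of these when both sides have $n$ hyperedges with a common label. The complexity of the algorithms and the effectiveness of the optimisation are posed as problems in [12, Sec. 5].

### 1.3 Contributions

An **$(n,d)$-system** is a left-connected system whose left-hand sides are connected and have at most $n$ hyperedges, each with at most $d$ ports. For every fixed $d\ge3$ we prove the following.

- The maximum number of critical pairs between two rules of an $(n,d)$-system is $n^{(d-2+o(1))n}$. For basic critical pairs it is $n^{(1-1/d+o(1))n}$, and they can be listed within this time (Prop. 3.1, Thm. 3.5).
- There is a PROP, presented by a convergent $(n,d)$-system with two rules, all of whose convergent left-connected presentations have at least $n^{(1-1/d-o(1))n}$ basic critical pairs (Thm. 4.3). The other presentations may use any generators and rules of any size.
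- For a fixed finite signature with fixed weights, confluence of a finite weight-reducing $(n,d)$-system $\mathcal R$ is decidable in time $2^n n^{(1-1/d)n}|\mathcal R|^{O(1)}$. For a suitable signature and weights the problem is coNP-complete, and time $n^{(1-1/d-\varepsilon)n}|\mathcal R|^{O(1)}$ for any $\varepsilon>0$ would refute the Strong Exponential Time Hypothesis (Thm. 5.4).

**Organisation.** Sec. 2 fixes the setting. Sec. 3 counts critical pairs and constructs the two diagrams behind the main lower bounds. Sec. 4 treats changes of presentation, Sec. 5 treats arbitrary algorithms, and Sec. 6 lists remaining questions.

**Related work.** Lohrey [11] showed that confluence is P-complete for length-reducing string rewriting. Campbell [4] showed that it is undecidable for length-reducing cycle rewriting. In graph transformation, initial conflicts [10] form a minimal complete set of conflicts for given rules, and Behr et al. [1] study the practical computation of overlaps. We know of no earlier complexity lower bound for confluence of weight-reducing left-connected systems, nor of a presentation-independent bound on critical pairs in this setting.

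We borrow several ideas. Rigidity of connected graphs with ports is familiar from the Kappa language [6]. Contexts with feedback appear in Hellström's network rewriting [8]. Sec. 4 is a quantitative use of Squier's argument that critical pairs generate all loops of rewrites [13], which Guiraud and Malbos extended to higher categories [7]. Guessing multiplicities in order to replace a function by a bijection, as in Sec. 5.3, is a device used by Cygan et al. [5].

## 2 Critical Pairs of Left-Connected Systems

### 2.1 Diagrams

A **diagram** is a monogamous acyclic hypergraph with interface [2]. Each hyperedge has a label from a signature, and ordered sources and targets, which are its **ports**. Each node is used at most once as a source and at most once as a target, and there is no directed cycle. The nodes that are not targets are the **inputs**, those that are not sources are the **outputs**, and both are ordered. Inputs and outputs are **boundary** nodes, and the other nodes are **internal**. Diagrams up to isomorphism form the free PROP on the signature [2].

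The **degree** of a generator is its number of ports. The **shape** of a diagram is the undirected multigraph with the hyperedges as vertices and the internal nodes as edges. A diagram is **connected** if it has no isolated node and its shape is nonempty and connected. It is a **tree** if, in addition, its shape is a tree.

**Proposition 2.1.** *The hypergraph of a tree has no nontrivial automorphism.*

*Proof.* An automorphism fixes the central vertex or the central edge of the shape. An internal node runs from a target port to a source port, so that edge cannot be reversed. Thus some hyperedge is fixed. Ports are ordered, so by monogamy the neighbours of a fixed hyperedge are fixed. ∎

### 2.2 Rewriting in Context

A rule $L\to R$ consists of two diagrams of the same type. It is **left-connected** if $L$ has no isolated node and has a directed path from every input to every output. This does not quite imply that $L$ is connected. For example, $n$ copies of a constant $0\to1$ satisfy the condition, and they overlap with themselves in at least $n!$ ways. Our upper bounds therefore assume connectedness as well.

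An **occurrence** of $L$ in a diagram is a monomorphism of hypergraphs. For a left-hand side $L$, it is enough to check injectivity on hyperedges. Indeed, by monogamy such a morphism could only identify an input with an output, and that would create a cycle.

A **context** $C$ is defined like a diagram, but it has one distinguished hyperedge $\square$ and may contain directed cycles. We write $C[D]$ for the result of substituting $D$ for $\square$. We say that $C$ **fits** $D$ if the result has no directed cycle, where a closed loop of bare wire also counts as a cycle. An acyclic context fits every diagram of the right type.

A **step** $K[L]\Rightarrow K[R]$ is given by a rule and an acyclic context $K$. For left-connected rules this is convex rewriting, and every occurrence of $L$ determines exactly one step [12, Props. 2.10, 2.11]. A **conversion** is a sequence of steps, each taken forwards or backwards. The PROP **presented** by a system consists of diagrams modulo conversion [2]. A system is **convergent** if it is terminating and confluent.

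### 2.3 Basic Critical Pairs

A **peak** is a pair of steps from the same diagram. A **critical pair** is a peak whose occurrences $L_1\to S\leftarrow L_2$ cover the **source** $S$ and share a hyperedge [12, Prop. 3.6]. We count critical pairs up to isomorphisms commuting with the occurrences, and ignore the order of the boundary of $S$.

A critical pair is **basic** if every shared node is incident to a shared hyperedge. It is **trivial** if its two steps are the same.

The following is the critical pair lemma of [3], with the optimisation of [12, Sec. 4]. We prove it in the form that Sec. 4 needs.

**Proposition 2.2.** *In a left-connected system:*

1. *If $C$ fits $D$ and $D\Rightarrow D'$, then $C$ fits $D'$ and $C[D]\Rightarrow C[D']$ by the same rule.*
2. *If the occurrences of a peak share no hyperedge, its source is $K[L_1,L_2]$ for an acyclic context $K$ with two holes, and the peak closes at $K[R_1,R_2]$.*
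3. *Every other peak is obtained by placing a basic critical pair in a context that fits its source.*

*Hence a terminating left-connected system is confluent iff its basic critical pairs are joinable.*

*Proof.* A passage through a hole, from a source to a target, can be replaced by a path through any left-hand side that fills the hole. So a context is acyclic whenever filling its holes with left-hand sides creates no cycle. Applied to $C[K]$, where $D=K[L]$, this gives (1). Applied to the context obtained by collapsing two disjoint occurrences, it gives (2).

For (3), let $G$ be the source of the peak. Form $S$ from $L_1+L_2$ by identifying hyperedges with the same image in $G$, together with their corresponding sources and targets. The map $S\to G$ is injective on hyperedges, so $S$ is monogamous and acyclic. It is therefore the source of a basic critical pair. Replacing the hyperedges and internal nodes of $S$ in $G$ by $\square$ gives $C$ with $C[S]=G$.

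The last statement follows by Newman's lemma. ∎

## 3 Counting Critical Pairs

Fix $d\ge3$.

### 3.1 Upper Bounds

A critical pair determines a set $O$ of shared hyperedges of $L_1$ and an injection $\gamma$ from $O$ to the hyperedges of $L_2$. A basic pair is determined by these data. We call the components of the subgraph of the shape of $L_1$ induced by $O$ the **blocks** of $O$.

**Proposition 3.1.** *Let $k=((d-1)n+1)/d$. Two rules of an $(n,d)$-system have at most $2^n n^k$ basic critical pairs. Their sources and occurrences can be listed in time $2^n n^{k+O(1)}$.*

*Proof.* Suppose that $e,e'\in O$ are joined by a node of $L_1$. Since $L_2\to S$ is injective, $\gamma(e)$ and $\gamma(e')$ are joined in $L_2$ at the same ports. By monogamy, each determines the other. So $\gamma$ is determined by its value on one hyperedge of each block.

Suppose there are $c$ blocks, and $r\le n-c$ hyperedges of $L_1$ outside $O$. Contract each block to a vertex and delete the resulting loops. This leaves a connected graph on $c+r$ vertices in which every edge meets one of the $r$ outside hyperedges. Thus $c+r-1\le dr$, and
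$$c\le(d-1)r+1\le(d-1)(n-c)+1 .$$
Hence $c\le k$, and each $O$ admits at most $n^k$ maps $\gamma$.

To list the pairs, try each nonempty $O$ and each choice of one value per block. Propagate these values through the blocks. If this gives a label-preserving injection whose gluing is monogamous and acyclic, output the gluing. ∎

**Proposition 3.2.** *Two rules of an $(n,d)$-system have at most $2^n(dn+1)^{(d-2)n+3}$ critical pairs.*

*Proof.* Since $L_1$ is connected, it has at most $b=(d-2)n+2$ boundary nodes. Fix $O$, with $c$ blocks, and fix $\gamma$. It remains to specify the gluing of the nodes of $L_1$ that are not incident to $O$.

Such a node can be glued only if it is a boundary node. Its partner is incident to a hyperedge of $L_2$, and at an internal node monogamy would force that hyperedge to be shared.

If $c\ge2$, every block $Z$ is incident to a boundary node of $L_1$. To see this, use connectedness of $L_2$ to find $e\in Z$ and a port of $\gamma(e)$ that leads to a hyperedge $f\notin\gamma(Z)$. If the same port of $e$ led to some $e'$ in $L_1$, monogamy would give $e'\in Z$ and $\gamma(e')=f$, a contradiction.

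A boundary node is incident to only one hyperedge. So for any $c\ge 1$, at most $b-c+1$ nodes remain to be treated. Each has at most $dn+1$ options, including that of staying unglued. Each $O$ therefore contributes at most $n^c(dn+1)^{b-c+1}\le(dn+1)^{b+1}$ pairs. ∎

### 3.2 Two Combs

We now make the bound on the number of blocks an equality for both left-hand sides at once. Take generators
$$x:0\to d,\qquad y:d\to0,\qquad \alpha:1\to1,\qquad \mu:2\to1,\qquad \delta:1\to2 .$$
Hyperedges labelled $\alpha$, $\mu$ or $\delta$ are called **middle** hyperedges.

**Definition 3.3 (Combs).** Let $m\ge1$. The diagram $A$ has hyperedges $x_1,\dots,x_m$ labelled $x$. For each $i<m$, the last target of $x_i$ and the first target of $x_{i+1}$ are the two sources of a $\mu$. Of the remaining $(d-2)m+2$ targets, the first $m-1$ are each the source of a $\delta$, and the other $(d-3)m+3$ are each the source of an $\alpha$. The targets of the middle hyperedges are the outputs of $A$.

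The diagram $B$ is the mirror image of $A$: exchange sources with targets, replace $x$ by $y$, and exchange $\mu$ with $\delta$.

Both combs are trees with $n=dm+1$ hyperedges, of which
$$k=(d-1)m+1=\frac{(d-1)n+1}{d}$$
are middle hyperedges. Since $A$ has no inputs and $B$ has no outputs, both are left-hand sides of left-connected rules.

Number the middle hyperedges $a_1,\dots,a_k$ in $A$ and $b_1,\dots,b_k$ in $B$, so that $a_i$ and $b_i$ have the same label. A **matching** is a nonempty partial bijection $M\subseteq\{1,\dots,k\}^2$ such that $a_i$ and $b_j$ have the same label whenever $(i,j)\in M$. It is **perfect** if $|M|=k$.

Let $N$ be the number of matchings. Counting only the perfect ones, and using $k\ge2n/3$, gives
$$N\ \ge\ (m-1)!^2\,\big((d-3)m+3\big)!\ \ge\ \frac{k!}{3^k}\ \ge\ \Big(\frac n{13}\Big)^{k}.\tag{1}$$

**Proposition 3.4.**

1. *Two occurrences of $A$ in a diagram that share a hyperedge are equal. The same holds for $B$.*
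2. *For each matching $M$, gluing $a_i$ to $b_j$ for all $(i,j)\in M$ gives the source $S_M$ of a basic critical pair. These are all the basic critical pairs between $A$ and $B$.*

*Proof.* (1) In the ambient diagram, consider only the adjacencies that run from an $x$ to a middle hyperedge. An occurrence of $A$ is connected by these adjacencies. They use up all targets of its $x$'s and all sources of its middle hyperedges, so the occurrence is an entire component for them. Two occurrences that share a hyperedge thus have the same image, and they are equal by Prop. 2.1. The case of $B$ is symmetric.

(2) Only middle hyperedges can be shared. The targets of $a_i$ are outputs of $A$ and the sources of $b_j$ are inputs of $B$, so $S_M$ is monogamous. Each internal node runs from an $x$ to a middle hyperedge, or from a middle hyperedge to a $y$, so $S_M$ is acyclic. ∎

**Theorem 3.5.** *Fix $d\ge3$. Between two rules of an $(n,d)$-system, the maximum number of basic critical pairs is $n^{(1-1/d+o(1))n}$. The maximum number of critical pairs is $n^{(d-2+o(1))n}$.*

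*Proof.* The upper bounds are Props. 3.1 and 3.2. The first lower bound follows from (1) and Prop. 3.4, with $m=\lfloor(n-1)/d\rfloor$.

For the second, let $L_1$ consist of a constant $0\to1$, followed by a tree of $n-2$ hyperedges of type $1\to d-1$, with an $\alpha$ attached to one of its outputs. There are $(d-2)(n-2)$ other outputs. Let $L_2$ be the mirror image. Glue the two $\alpha$'s, and glue the other outputs of $L_1$ to the other inputs of $L_2$ by any bijection. This gives $((d-2)(n-2))!$ distinct critical pairs. ∎

**Example 3.6.** For $d=3$, the optimisation of [12] lowers the worst case from $n^{(1+o(1))n}$ to $n^{(2/3+o(1))n}$. With $m=3$, each comb has ten hyperedges, including two $\mu$'s, two $\delta$'s and three $\alpha$'s. These combs have $7\cdot7\cdot34-1=1665$ basic critical pairs.

## 4 A Lower Bound for All Presentations

New generators and rules can remove critical pairs of a given system. We show that they cannot reduce the number produced by the combs.

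Add copies $x',y'$ of $x,y$ to the signature. Let $A'$ be $A$ with every $x$ primed, and let $B'$ be $B$ with every $y$ primed. Put
$$\mathcal R=\{A\to A',\ B\to B'\},$$
and let $\mathbb P_{d,m}$ be the PROP that $\mathcal R$ presents.

Steps of $\mathcal R$ only add primes, so $\mathcal R$ terminates. By Prop. 3.4, $S_M$ has exactly one occurrence of $A$ and one of $B$. Its conversion class is therefore the following square of four distinct diagrams, with $S^{00}=S_M$:
$$\begin{array}{ccc}S^{00}&\Rightarrow&S^{10}\\ \Downarrow&&\Downarrow\\ S^{01}&\Rightarrow&S^{11}\end{array}\tag{2}$$
The horizontal steps use the first rule and the vertical steps use the second. All other basic critical pairs are trivial, so $\mathcal R$ is convergent.

Let $\mathcal T$ be any convergent left-connected system, over any signature, that presents a PROP isomorphic to $\mathbb P_{d,m}$. Choose a representative for the image of each generator under the isomorphism and under its inverse. Substituting these gives PROP morphisms $\varphi$ from $\mathcal T$-diagrams to $\mathcal R$-diagrams, and $\psi$ in the other direction. Each generator of $\mathcal R$ is alone in its conversion class, so $\varphi\psi$ is the identity.

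For each rule $\rho:L\to R$ of $\mathcal T$, fix an $\mathcal R$-conversion $z_\rho$ from $\varphi(L)$ to $\varphi(R)$. Define the image under $\varphi$ of a step $K[L]\Rightarrow K[R]$ to be $\varphi(K)[z_\rho]$, and extend this to conversions. The extension commutes with placing steps in contexts.

Fix a matching $M$. Let $Q_M$ be the set of $\mathcal T$-diagrams that $\varphi$ sends into the square (2). It is closed under conversion. The image of a conversion $p$ in $Q_M$ is a walk in the square. Let $\omega(p)\in\mathbb Z/2$ be the parity of the number of times this walk crosses the top edge. Call a peak in $Q_M$ **even** if it can be closed, by two rewrite sequences to a common diagram, so that the resulting closed conversion has $\omega=0$.

**Proposition 4.1.** *Some peak in $Q_M$ is not even.*

*Proof.* Suppose that all peaks are even. We show by well-founded induction that all rewrite sequences from $D\in Q_M$ to its normal form have the same parity $\nu(D)$.

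Let two such sequences start with steps $s_i:D\Rightarrow D_i$, for $i=1,2$. Close this peak evenly by sequences $p_i:D_i\Rightarrow^*E$. By induction $\nu(D_i)=\omega(p_i)+\nu(E)$. Hence $\omega(s_1)+\nu(D_1)=\omega(s_2)+\nu(D_2)$, as required.

It follows that each step $D\Rightarrow D'$ has parity $\nu(D)+\nu(D')$. So every closed conversion in $Q_M$ has $\omega=0$.

Now choose a $\mathcal T$-conversion from $\psi(A)$ to $\psi(A')$. Its image under $\varphi$ goes from $A$ to $A'$ within the class $\{A,A'\}$, so the image has odd length. Do the same for $B$. For each side of (2), with context $K$, place the corresponding conversion in $\psi(K)$. The four results form a closed conversion in $Q_M$ whose image crosses each side an odd number of times. It has $\omega=1$, a contradiction. ∎

**Proposition 4.2.** *There is a nontrivial basic critical pair of $\mathcal T$, with source $T$, such that $\varphi(T)$ with its primes erased has exactly one occurrence of $A$ and exactly one of $B$, and these share hyperedges precisely according to $M$.*

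*Proof.* Take a peak that is not even.

Suppose first that its occurrences share no hyperedge. Write its source as $K[L_1,L_2]$, with rules $\rho_1,\rho_2$. If $z_{\rho_i}$ is nonempty, then $\varphi(L_i)$ contains $A$ or $B$, up to primes. This cannot hold for both $i$, because $S_M$ has no two disjoint occurrences of combs. Say that $z_{\rho_2}$ is empty, so that $\varphi(L_2)=\varphi(R_2)$. In the square of Prop. 2.2(2), both $\rho_2$-steps then have empty image, and the two $\rho_1$-steps have the same image. The peak is even, a contradiction.

By Prop. 2.2(3), the peak is therefore a basic critical pair, with some source $T$, placed in a context $C$. The pair is nontrivial, since a peak made of two equal steps is even. Join it, using confluence of $\mathcal T$, and let $\lambda$ be the resulting closed conversion. By Prop. 2.2(1), $C[\lambda]$ closes our peak, so $\omega(C[\lambda])=1$.

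A closed walk in a square that crosses one side an odd number of times crosses all four sides. Hence $\varphi(C)[\varphi(\lambda)]$ uses both rules of $\mathcal R$, and so does $\varphi(\lambda)$. These rules change only primes. Thus $\varphi(T)$, with primes erased, contains both $A$ and $B$.

Finally, $\varphi(C)[\varphi(T)]$ is $S_M$ up to primes, and the hyperedges of $\varphi(T)$ map injectively into it. Every occurrence of a comb in $\varphi(T)$ is carried to the unique occurrence of that comb in $S_M$. The claim follows. ∎

**Theorem 4.3.** *Let $d\ge3$, $m\ge1$ and $n=dm+1$. The PROP $\mathbb P_{d,m}$ is presented by a convergent $(n,d)$-system with two rules. Every convergent left-connected presentation of it, over any signature, has at least*
$$N\ \ge\ (n/13)^{((d-1)n+1)/d}$$
*nontrivial basic critical pairs with pairwise non-isomorphic sources.*

*Proof.* The morphism $\varphi$ does not depend on $M$. By Prop. 4.2, each matching $M$ can be recovered from the hypergraph of a source $T$. Different matchings therefore give non-isomorphic sources. Now apply (1). ∎

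The number $N$ is exact, since $\mathcal R$ has $N$ nontrivial basic critical pairs up to exchanging the two steps.

**Example 4.4.** If the degree may grow, take instead $x:1\to k$ and $y:k\to1$, with $A=x;\alpha^{\otimes k}$ and $B=\alpha^{\otimes k};y$. The proofs of Props. 3.4, 4.1 and 4.2 apply unchanged. Every convergent left-connected presentation of the resulting PROP has at least $\sum_{j=1}^k j!\binom kj^2$ nontrivial basic critical pairs. That is one for each nonempty independent edge set that Algo. 4 of [12] tries on $A$ and $B$.

## 5 A Lower Bound for All Algorithms

The pairs of Sec. 4 are numerous, but they are all joinable for the same reason. We now construct systems in which deciding their joinability is hard.

Give each generator a positive integer **weight**, and give a diagram the sum of the weights of its hyperedges. A system is **weight-reducing** if every rule strictly decreases weight. Such a system terminates. For fixed weights on a finite signature, its rewrite sequences have length linear in the size of the starting diagram. We write $|\mathcal R|$ for the length of the description of a finite system.

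Given a set $\mathcal F$ of matchings, we shall build a system that is confluent iff every perfect matching contains a member of $\mathcal F$. The difficulty is that every imperfect matching must give a joinable pair, and the rules that ensure this have overlaps of their own.

### 5.1 The Rewrite System

The signature $\Sigma_d$ consists of $x,y,\alpha,\mu,\delta$ and
$$u_1:1\to1,\quad u_2:1\to2,\quad \mathsf{cup}:0\to2,\quad \mathsf{join}:2\to1,\quad \mathsf{root}:1\to0,\quad \kappa^+:0\to1,\quad \kappa^-:1\to0 .$$
The weight of $x$ is $5d$. The weight of every other generator is its degree. We call $\kappa^+$ and $\kappa^-$ **erasers**. For a diagram $D:p\to q$, put $0_D=(\kappa^-)^{\otimes p}\otimes(\kappa^+)^{\otimes q}$.

Let $A,B$ be the combs of Def. 3.3, and let $h=\lceil\log_2k\rceil$. Define a connected diagram $\bar A$, of the same type as $A$, as follows.

- For each $i$ there is a hyperedge $\bar a_i$, labelled $u_1$ or $u_2$, with the same targets as $a_i$.
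- The source of $\bar a_i$ is the first target of a cup $c_i$.
- The second targets of $c_1,\dots,c_k$ are the leaves of a fixed binary tree of $k-1$ joins, of depth at most $h$. The output of this tree is the source of a root.

Let $\bar B$ be $B$ with each $b_j$ replaced by a hyperedge $\bar b_j$, labelled $u_1$ or $u_2$, that has the same targets and a single source.

**Definition 5.1 (Legs and clashes).** A **plain leg** is a middle hyperedge together with a separate $y$ attached to each of its targets, at any source port of that $y$.

A **rooted leg** is formed in the same way from a hyperedge labelled $u_1$ or $u_2$. It also contains a cup whose first target is the source of that hyperedge, and a path from the second target of the cup, through at most $h$ joins, to a root.

A **clash** is formed from a rooted leg and a second leg, plain or rooted, by identifying one $y$ of the first with one $y$ of the second. The two legs must use different sources of that $y$. Nothing else is identified, and all unused source ports are inputs.

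For fixed $d$ there are $O(k^2)$ clashes, each with at most $2(h+5)$ hyperedges.

For a matching $F$, define a diagram $P_F$ as follows. Take $\bar B$, and take the part of $\bar A$ consisting of the cups $c_i$ with $(i,j)\in F$ and their paths to the root. For each $(i,j)\in F$, attach the first target of $c_i$ to the source of $\bar b_j$. Then $P_F$ has at most $dm+1+|F|(h+2)$ hyperedges.

The system $\mathcal R(\mathcal F)$ consists of the rule $A\to\bar A$ and the **erasing rules** $P\to0_P$, where $P$ ranges over the following **patterns**:

- **(P1)** two hyperedges joined by one node, at least one of them an eraser;
- **(P2)** the comb $B$;
- **(P3)** the clashes;
- **(P4)** the diagrams $P_F$ for $F\in\mathcal F$.

All left-hand sides are connected. In (P1), any boundary nodes lie on a single hyperedge, and the other patterns have no outputs. So the system is left-connected.

It is also weight-reducing. The weight of $0_P$ is the number of boundary nodes of $P$, which is less than the number of ports in $P$. In the rule $A\to\bar A$, each $\bar a_i$ weighs at most as much as $a_i$. The cups, joins and root together weigh $5k-2$. The $x$'s weigh $5dm\ge5k$.

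### 5.2 Its Critical Pairs

**Proposition 5.2.** *If $D$ is connected and $D\Rightarrow D'$ by an erasing rule, then $D'\Rightarrow^*0_D$.*

*Proof.* Call a diagram *marked* if it has no isolated node and each of its components contains an eraser. An erasing step turns the component in which it acts into a marked diagram. Indeed, every surviving piece was attached to the pattern and is now attached to an eraser. So $D'$ is marked, and erasing steps preserve being marked.

If a component of a marked diagram has more than one hyperedge, a rule of type (P1) applies. By termination, we reach a marked diagram whose components are single erasers. This diagram is $0_D$. ∎

**Proposition 5.3.** *$\mathcal R(\mathcal F)$ is confluent iff every perfect matching contains a member of $\mathcal F$.*

*Proof.* By Prop. 2.2 it suffices to examine the basic critical pairs. Their sources $S$ are connected. A pair between two erasing rules joins at $0_S$, by Prop. 5.2. A pair between $A$ and itself is trivial, by Prop. 3.4.

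Consider a pair between $A$ and a pattern $P$, and let $H$ be the result of replacing $A$ by $\bar A$ in $S$. The erasing side reduces to $0_S$. Since $\bar A$ is connected, so is $H$. By Prop. 5.2, the pair is therefore joinable whenever $H$ contains a pattern. We go through the possibilities for $P$.

*Type (P1).* The eraser is not part of $A$, so it survives in $H$. Together with its neighbour it forms a pattern.

*Type (P3).* The only hyperedge that a clash can share with $A$ is the middle hyperedge of a plain leg. Say that it is identified with $a_i$. In $H$ it is replaced by $\bar a_i$. With its $y$'s, its cup and its path to the root of the new copy of $\bar A$, this forms a rooted leg. The other leg of the clash is unchanged, and the two legs still share exactly one $y$. So $H$ contains a clash of two rooted legs.

*Type (P4).* There is no such pair, because $P_F$ and $A$ have no label in common.

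*Type (P2), with $S=S_M$ and $M$ not perfect.* The comb $B$ is connected and has both matched and unmatched middle hyperedges. Hence some $y$ is adjacent to one of each kind. Since $B$ is a tree, these two have no other $y$ in common, and the targets of each go to distinct $y$'s. In $H$, the matched one gives a rooted leg and the unmatched one gives a plain leg. So $H$ contains a clash.

*Type (P2), with $S=S_M$ and $M$ perfect.* Here $0_S$ is the empty diagram, and $H$ consists of $\bar A$ and the $y$'s. It has no $x$, no eraser, no middle hyperedge and only one root. The only rules that could apply to it are those of type (P4).

We claim that $P_F$ occurs in $H$ iff $F\subseteq M$. If $F\subseteq M$, this is immediate from the definition of $P_F$. Conversely, the hyperedges of $H$ labelled $y,u_1,u_2$ form a single copy of the tree $\bar B$. By Prop. 2.1, an occurrence of $P_F$ restricts to the identity on $\bar B$. For $(i,j)\in F$, it must then send $c_i$ to the cup $c_{i'}$ with $(i',j)\in M$. The sequence of join ports on the path to the root is preserved, and it identifies a leaf of the tree. So $i'=i$, which proves the claim.

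If $M$ contains a member of $\mathcal F$, the pair is therefore joinable. Otherwise $H$ and the empty diagram are distinct normal forms of $S_M$. ∎

### 5.3 Complexity of Confluence

The **Strong Exponential Time Hypothesis** (SETH), which originates in [9], states that for every $\eta>0$ there is a $t$ such that satisfiability of $t$-CNF formulas in $v$ variables cannot be decided in time $O(2^{(1-\eta)v})$.

**Theorem 5.4.** *Fix $d\ge3$. Consider the problem of deciding confluence of a finite, weight-reducing, left-connected system $\mathcal R$ with connected left-hand sides. Let $n$ be the largest number of hyperedges in a left-hand side.*

1. *For any fixed finite signature of degree at most $d$ and any fixed weights, the problem is in coNP and is decidable in time $2^n n^{(1-1/d)n}|\mathcal R|^{O(1)}$.*
2. *For $\Sigma_d$ with the weights above, the problem is coNP-complete.*
3. *For $\Sigma_d$ with these weights, SETH implies that for no $\varepsilon>0$ is the problem decidable in time $n^{(1-1/d-\varepsilon)n}|\mathcal R|^{O(1)}$.*

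*Proof of (1).* An occurrence of a connected diagram is determined by the image of one hyperedge. Occurrences can thus be found in polynomial time. Isomorphism of diagrams can be tested in the same way, component by component. Rewrite sequences have linear length, so a normal form can be computed in polynomial time.

By Prop. 2.2, the system is confluent iff, for every basic critical pair, the normal forms computed for its two sides agree. A pair on which they differ certifies non-confluence. Listing all pairs by Prop. 3.1 gives the time bound.

*Proof of (2).* Let $\Phi$ be a 3-CNF formula in $v$ variables, with no empty clause. Take $m=2v+1$, so that each comb has $2v$ hyperedges labelled $\mu$. In $A$, give half of them the value 0 and half the value 1. In $B$, associate $v$ of them with the variables.

A matching now defines a partial assignment, and every total assignment arises from a perfect matching. Let $\mathcal F$ consist of the matchings of size at most 3 that falsify a clause. By Prop. 5.3, $\mathcal R(\mathcal F)$ is confluent iff $\Phi$ is unsatisfiable. The system can be built in polynomial time.

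*Proof of (3).* Suppose there is such an algorithm, where we may assume $\varepsilon<1-1/d$. Fix $t$, and let $\Phi$ be a $t$-CNF formula in $v$ variables, with no empty or repeated clause.

Choose the least $m$ such that $k=(d-1)m+1$ and $s=\lfloor\log_2k\rfloor$ satisfy $ks\ge v$. Then
$$k\log_2k=(1+o(1))v,\qquad k=o(v).$$
Add dummy variables and divide the variables into groups $X_1,\dots,X_k$ of size $s$.

A **table** is a function $\tau:\{1,\dots,k\}\to\{0,1\}^s$ that is lexicographically nondecreasing on each of the three label classes of indices. A class of size $k'$ admits
$$\binom{k'+2^s-1}{k'}\le2^{k'+k}$$
nondecreasing functions. So there are at most $16^k$ tables, and they can be listed in time $16^k k^{O(1)}$.

Given a table $\tau$, a matching $M$ assigns the value $\tau(i)$ to the group $X_j$ for each $(i,j)\in M$. Every total assignment arises from some table and some perfect matching: sort its values within each label class.

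Let $\mathcal F_\tau$ consist of the matchings of size at most $t$ that falsify a clause under $\tau$. A clause involves at most $t$ groups. So a perfect matching contains a member of $\mathcal F_\tau$ iff its assignment falsifies $\Phi$. By Prop. 5.3,
$$\Phi\text{ is unsatisfiable}\iff\mathcal R(\mathcal F_\tau)\text{ is confluent for every table }\tau .$$

Each of these systems can be built in time $v^{O(t)}$. Its largest left-hand side has $n=dm+O(t\log k)$ hyperedges, so
$$(1-1/d)\,n\log_2n=(1+o(1))\,k\log_2k=(1+o(1))\,v .$$
Running the algorithm for every table therefore decides satisfiability in time
$$16^k\cdot n^{(1-1/d-\varepsilon)n}\cdot v^{O(t)}\ \le\ 2^{(1-\varepsilon+o(1))v}.$$
This is $O(2^{(1-\varepsilon/2)v})$ for every fixed $t$, contrary to SETH. ∎

**Corollary 5.5.** *Assume SETH, and let $\varepsilon>0$. No algorithm decides confluence for the systems of Thm. 5.4, over all the signatures $\Sigma_d$, in time $n^{(1-\varepsilon)n}|\mathcal R|^{O(1)}$.*

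*Proof.* Apply Thm. 5.4(3) with $d>1/\varepsilon$. ∎

## 6 Conclusion and Future Work

The optimised algorithm of Matsui et al. tries $n^{(1+o(1))n}$ gluings per pair of rules in the worst case. For connected left-hand sides of degree at most $d\ge3$, the constant in the exponent can be lowered from $1$ to $1-1/d$. It cannot be lowered further by passing to another convergent left-connected presentation. Under SETH, it cannot be lowered further by any method of deciding confluence.

Our bounded-degree examples use left-hand sides that have no inputs or no outputs. We do not know the exact exponent when every generator has both an input and an output, although Example 4.4 shows that factorial growth persists there for unbounded degree. It also remains open whether Thm. 4.3 has an analogue for convergent presentations that are not left-connected.
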